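# A Short Proof of the Minimax Rates for Density Estimation Under Radial Symmetry

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This study gives one short proof of the pointwise minimax rates of Bak and Koo for radially symmetric densities in the plane, with direct or noisy observations. The densities lie in a Sobolev ball of smoothness $\alpha>1$. The noise law is known, and its characteristic function has no zeros and decays polynomially with order $\beta\ge0$. For the lower bound, its first two derivatives are also assumed to decay with at least that order. With $N$ observations and $h=N^{-1/(2\alpha+2\beta)}$, the minimax squared error at $x_0$ has order $h^{2\alpha-1}/(h+|x_0|)$ for large $N$, uniformly over $x_0$ in a bounded set. This formula contains the univariate rate away from the origin, the bivariate rate at the origin, and the transition between them. The noise need not be radial. The proof rests on two elementary lemmas.

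**INDEX TERMS** Band-limited functions, deconvolution, minimax risk, radial symmetry, two-point method.

## I. INTRODUCTION

A radial density on $\mathbb R^2$ is constant on circles about the origin, so data near any part of a circle are informative about the whole circle. Bak and Koo [1] measured this gain over Sobolev classes. They found that the pointwise minimax rate is univariate away from the origin and bivariate at the origin. They also found that, under ordinary smooth noise, the symmetry of the signal matters and that of the noise does not.

Their proofs use a generalized translation, its Hankel calculus, and nineteen lemmas. Direct and noisy data, the origin and the other points, and radial and nonradial noise receive separate arguments. For the lower bound at the origin with noise, they appeal to the renormalization theory of [2].

This study treats all of these cases together. The value $f(x_0)$ of a radial density is its average over the circle through $x_0$. Both risk bounds are then determined by the size of the Fourier transform of the uniform measure on that circle (Lemma 1).

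The main simplification is in the lower bound. There one must design a radial perturbation, evaluate it at $x_0$, and control its tails after convolution with the noise. We avoid the design problem by multiplying by a fixed band-limited window. After this multiplication, *every* real function with small $L_2$-norm and spectrum in a high-frequency annulus gives an admissible perturbation that the data cannot reliably detect (Lemma 2). This lemma involves neither the symmetry nor the target point. It remains to choose the function that is largest at $x_0$, which is the equality case of the Cauchy–Schwarz inequality.

Section II reviews related work, and Section III fixes the notation. Section IV states the two bounds with their assumptions, and Section V derives the results of [1] from them. Section VI discusses their scope. The Appendix contains the complete proofs.

## II. OVERVIEW OF THE LITERATURE

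The rates at a fixed point and the radial estimators are due to [1], which is the only earlier proof we know. Averaging an estimator over group orbits is an established technique; see [3] for its use in regression. Our upper bound is the usual bias–variance calculation for a linear functional of a deconvolution density, as in [4] and [5]. The univariate lower bounds of [5] require the Fourier transform of the functional to be bounded below in modulus and to have a smooth argument. The Bessel function that occurs here has neither property.

Several ingredients of our lower bound are also known. Fan [6] bounded the $\chi^2$-divergence by using a heavy-tailed base density and derivatives in the Fourier domain. Perturbations with restricted spectrum appear in [7] and [8], and a band-limited envelope modulated by cosines appears in [9]. The two-point method is due to Le Cam [10], and we use it in the Cauchy–Schwarz form of Brown and Low [11]. Our contribution is to make the perturbation estimate uniform over all functions with spectrum in an annulus. This removes the case-by-case constructions.

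## III. PRELIMINARIES

We write $\mathcal Fg(\gamma)=\int g(x)e^{i\langle\gamma,x\rangle}dx$, and use the same notation for measures. The $L_2(\mathbb R^2)$-norm is $\|\cdot\|$, so that $\|\mathcal Fg\|=2\pi\|g\|$. Fix $\alpha>1$ and $Q>0$, and put
$$
\|g\|_\alpha^2=\frac1{4\pi^2}\int|\gamma|^{2\alpha}|\mathcal Fg(\gamma)|^2d\gamma .
$$
As in [1], $\mathcal S^*_\alpha(Q)$ is the class of probability densities $f\in L_2(\mathbb R^2)$ with $\|f\|_\alpha\le Q$, and $\mathcal S_\alpha(Q)$ consists of its radial members. For such $f$, the bound $|\mathcal Ff|\le1$ and the Cauchy–Schwarz inequality give
$$
\int|\mathcal Ff|\le\pi+2\pi Q\Big(\int_{|\gamma|>1}|\gamma|^{-2\alpha}d\gamma\Big)^{1/2}<\infty. \tag{1}
$$
Thus the densities are uniformly bounded and have continuous versions, which we always use.

Let $J$ be the Bessel function of the first kind of order zero. It is entire, $J(0)=1$, and $J(|\gamma|)$ is the Fourier transform of the uniform probability measure on the unit circle. Apart from textbook Fourier analysis, the only result we quote is [12, Ch. 7]
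$$
J(z)=\sqrt{2/(\pi z)}\,\cos(z-\pi/4)+O(z^{-3/2}),\qquad z\to+\infty. \tag{2}
$$

For a target point $x_0\in\mathbb R^2$, we treat two settings at once.

| Setting | Class $\mathcal C$ | Probability measure $\sigma$ | $r$ |
|---|---|---|---|
| Radial | $\mathcal S_\alpha(Q)$ | uniform on the circle about $0$ through $x_0$ | $\lvert x_0\rvert$ |
| Unrestricted | $\mathcal S^*_\alpha(Q)$ | point mass at $x_0$ | $0$ |

A circle of radius zero is a point. In both settings, $|\mathcal F\sigma(\gamma)|=|J(r|\gamma|)|$. Suppose that $\mathcal Fg$ is integrable and, in the radial setting, that $g$ is radial. Fourier inversion then gives
$$
g(x_0)=\int g\,d\sigma=\frac1{4\pi^2}\int\mathcal Fg\;\overline{\mathcal F\sigma}\,d\gamma. \tag{3}
$$

The letters $C$ and $c$ denote positive constants that may change from line to line. They do not depend on the sample size, on $h$, on $x_0$, or on the unknown density.

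## IV. MINIMAX KERNEL ESTIMATION UNDER RADIAL SYMMETRY

We observe $Y_n=X_n+\varepsilon_n$ for $n=1,\dots,N$. The $X_n$ have density $f\in\mathcal C$, the $\varepsilon_n$ have a known law $\mu$, and all are independent. Put $\phi=\mathcal F\mu$. For constants $\beta\ge0$ and $M>0$, the upper bound uses (E1) and the lower bound uses (E2).

**(E1)** $|\phi(\gamma)|\ge M^{-1}(1+|\gamma|)^{-\beta}$ for all $\gamma$.

**(E2)** On $\{|\gamma|>M\}$, $\phi$ is twice differentiable and $|\partial^\nu\phi(\gamma)|\le M|\gamma|^{-\beta}$ for all multi-indices with $0\le|\nu|\le2$.

Let $K\in L_2(\mathbb R^2)$ be a real kernel satisfying the following condition.

**(K)** For some $s>2$ and all $\gamma$, $\;|1-\mathcal FK(\gamma)|\le M|\gamma|^\alpha$ and $|\mathcal FK(\gamma)|\le M(1+|\gamma|)^{-\beta-s}$.

We average the ordinary deconvolution estimator with respect to $\sigma$:
$$
\hat f(x_0)=\int\tilde f\,d\sigma,\qquad
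\tilde f(x)=\frac1{4\pi^2N}\sum_{n=1}^N\int\frac{\mathcal FK(h\gamma)}{\phi(\gamma)}e^{i\langle\gamma,Y_n-x\rangle}d\gamma. \tag{4}
$$

**Theorem 1:** *Assume (E1) and (K), and let $h=aN^{-1/(2\alpha+2\beta)}$ for a fixed $a>0$. In both settings, for all $N\ge1$ and $x_0\in\mathbb R^2$,*
$$
\sup_{f\in\mathcal C}\mathbb E\big[\hat f(x_0)-f(x_0)\big]^2\le C\,\frac{h^{2\alpha-1}}{h+r}.
$$

**Theorem 2:** *Assume (E2), fix $R>0$, and let $h=N^{-1/(2\alpha+2\beta)}$. There are $c>0$ and $N_0$ such that, in both settings, for all $N\ge N_0$ and $|x_0|\le R$,*
$$
\inf_T\sup_{f\in\mathcal C}\mathbb E\big[T-f(x_0)\big]^2\ge c\,\frac{h^{2\alpha-1}}{h+r},
$$
*where $T$ ranges over all estimators based on $Y_1,\dots,Y_N$.*

Under (E1) and (E2), the minimax risk at a fixed point therefore has order
$$
N^{-\frac{2\alpha-1}{2\alpha+2\beta}}\quad\text{if }r>0,\qquad\qquad
N^{-\frac{2\alpha-2}{2\alpha+2\beta}}\quad\text{if }r=0. \tag{5}
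$$

## V. DIRECT OBSERVATION AND THE FOUR DECONVOLUTION CASES

The kernels named in [1] are covered by (K). The choice $\mathcal FK=[1-|\gamma|^{2\alpha}]_+$ always satisfies it. The choice $\mathcal FK=(1+|\gamma|^{2\alpha})^{-1}$ satisfies it when $2\alpha>\beta+2$. This inequality is exactly condition (D3) of [1] for that kernel, and it is automatic when $\beta=0$.

### A. DIRECT OBSERVATION

Take $\mu=\delta_0$ and $\beta=0$. Then $\phi=1$, so (E1) and (E2) hold. In the radial setting, (4) is the circle average of the ordinary kernel estimator, which is the estimator of [1, Sec. IV]. Hence our theorems give [1, Theorems 1 and 2] with no further assumption.

### B. THE CONDITIONS ON THE NOISE

Since $\phi$ is continuous, (E1) follows from (D1) and (D2) of [1].

The lower bound for deconvolution in [1] is derived under a further hypothesis, labeled (DL-7) in its Appendix F. For $\phi(\gamma)=\Phi(|\gamma|)$, it reads
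$$
\Phi^{(j)}(\rho)=O(\rho^{-\beta-j})\quad\text{as }\rho\to\infty,\qquad j=0,1,2.
$$
The first partial derivatives of $\phi$ are bounded by $|\Phi'|$, and the second by $|\Phi''|+|\Phi'|/\rho$. Thus (DL-7) implies (E2), which asks for no extra decay of the derivatives.

For nonradial noise, [1] reuses the same argument, which differentiates $\phi$ twice in the plane. We accordingly read (DL-7) as $\partial^\nu\phi=O(|\gamma|^{-\beta-|\nu|})$ for $|\nu|\le2$. This again implies (E2).

### C. CASES 1 AND 3: THE SIGNAL IS NOT RADIAL

In the unrestricted setting, $\hat f=\tilde f$ and $r=0$. Theorem 1 gives [1, Theorem 3]. Theorem 2 gives the matching lower bounds, for radial and nonradial noise, which [1] attributes to the methods of [2] and [6].

### D. CASES 2 AND 4: THE SIGNAL IS RADIAL

If $K$ and $\mu$ are radial, integrating out the angle of $\gamma$ turns (4) into the Hankel-type estimator of [1, Sec. V-C]. Our theorems then give [1, Theorems 4 and 5].

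If $\mu$ is not radial, they give the rates of [1, Theorem 6] and the matching lower bounds. That theorem presupposes a kernel that cancels the angular dependence of $\phi$. Here any kernel satisfying (K) suffices.

Our construction also avoids a difficulty in [1, Appendix F]. As printed, (DL-2) and (DL-4) ask for a compactly supported perturbation whose Fourier transform vanishes on a disc. Such a transform is entire, so the perturbation would be zero.

## VI. DISCUSSION

This study separated the geometry of the problem, contained in Lemma 1, from the effect of the noise on a perturbation, contained in Lemma 2. The separation explains why symmetry of the noise is irrelevant to the rate. It also locates the singularity at the origin: the bivariate rate persists while $|x_0|$ is at most of order $h$, and beyond that scale symmetry reduces the risk by a factor of order $h/|x_0|$.

Our lower bound is uniform only over bounded sets of target points, and we make no claim about it when (E2) fails. We have worked in the plane, as in [1]. In higher dimensions, the same argument would call for the corresponding Bessel asymptotics and for more derivatives of $\phi$.

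## APPENDIX: PROOFS

Throughout, put
$$
\Lambda=\frac1{h(h+r)},\qquad A=\{\gamma:1\le h|\gamma|\le2\}.
$$
Both theorems compare the risk with $h^{2\alpha}\Lambda$.

### A. PROOF OF THEOREM 1

**Lemma 1:** *Fix $q>1$. For all $h>0$ and $r\ge0$,*
$$
\text{(a)}\ \int\frac{|\mathcal F\sigma(\gamma)|^2}{(1+h|\gamma|)^{2q}}\,d\gamma\le C\Lambda,\qquad\qquad
\text{(b)}\ \int_A|\mathcal F\sigma(\gamma)|^2d\gamma\ge c\Lambda .
$$

*Proof:* Put $t=r/h$, so that $\Lambda=h^{-2}/(1+t)$. With $\rho=h|\gamma|$, the radial part of $|\mathcal F\sigma|^2d\gamma$ is $2\pi h^{-2}J(t\rho)^2\rho\,d\rho$. By (2) and continuity,
$$
\rho J(t\rho)^2\le\frac{C\rho}{1+t\rho}\le C\,\frac{1+\rho}{1+t}.
$$
Since $(1+\rho)^{1-2q}$ is integrable on $[0,\infty)$, this proves (a).

The function $t\mapsto(1+t)\int_1^2J(t\rho)^2\rho\,d\rho$ is continuous on $[0,\infty)$. It is positive because $J(0)=1$ and the zeros of $J$ are isolated. By (2), it tends to $1/\pi$ as $t\to\infty$. It therefore has a positive infimum, which proves (b). □

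*Proof of Theorem 1:* By (4), $\hat f(x_0)=N^{-1}\sum_nL(Y_n)$, where
$$
L(y)=\frac1{4\pi^2}\int\ell(\gamma)e^{i\langle\gamma,y\rangle}d\gamma,\qquad
\ell(\gamma)=\frac{\mathcal FK(h\gamma)\,\overline{\mathcal F\sigma(\gamma)}}{\phi(\gamma)}.
$$
Since $h\le a$, conditions (E1) and (K) give
$$
|\ell(\gamma)|\le Ch^{-\beta}(1+h|\gamma|)^{-s}|\mathcal F\sigma(\gamma)|.
$$
In particular, $\ell$ is integrable. The function $L$ is real because $\ell(-\gamma)=\overline{\ell(\gamma)}$. The density $f*\mu$ of $Y_n$ is uniformly bounded by (1). Hence the Plancherel identity and Lemma 1(a) with $q=s$ yield
$$
\operatorname{Var}\hat f(x_0)\le CN^{-1}\|L\|^2\le CN^{-1}h^{-2\beta}\Lambda\le Ch^{2\alpha}\Lambda .
$$

Since $\mathbb Ee^{i\langle\gamma,Y_n\rangle}=\mathcal Ff(\gamma)\phi(\gamma)$, identity (3) gives
$$
\mathbb E\hat f(x_0)-f(x_0)=\frac1{4\pi^2}\int\mathcal Ff(\gamma)\,[\mathcal FK(h\gamma)-1]\,\overline{\mathcal F\sigma(\gamma)}\,d\gamma .
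$$
Use the first bound in (K) when $h|\gamma|\le1$, and the boundedness of $\mathcal FK$ otherwise, to obtain
$$
|\mathcal FK(h\gamma)-1|\le Ch^\alpha|\gamma|^\alpha(1+h|\gamma|)^{-\alpha}.
$$
By the Cauchy–Schwarz inequality and Lemma 1(a) with $q=\alpha$, the squared bias is at most $CQ^2h^{2\alpha}\Lambda$. Adding the variance completes the proof. □

### B. PROOF OF THEOREM 2

We first fix a base density and a window. Put $w(x)=1+|x|^2$ and
$$
f_0(x)=\frac{\lambda^2}{\pi\,w(\lambda x)^2}.
$$
This is a radial density. All derivatives of $w^{-2}$ lie in $L_2$, and $\|f_0\|_\alpha$ is proportional to $\lambda^{\alpha+1}$. We may therefore fix $\lambda\in(0,1]$ with $\|f_0\|_\alpha\le Q/2$. Then $f_0\ge cw^{-2}$. Since $w(y-z)\le2w(y)w(z)$, also
$$
(f_0*\mu)(y)\ge\frac{c}{4w(y)^2}\int\frac{\mu(dz)}{w(z)^2}\ge\frac{c'}{w(y)^2}. \tag{6}
$$

Choose $b$ so that $\mathcal Fb$ is smooth, radial, nonnegative, and supported in $\{|\gamma|\le1/(1+R)\}$, and normalize it by $b(0)=1$. Then $b$ is a real radial Schwartz function. It is an average of the functions $\cos\langle\gamma,\cdot\rangle$ over that disc, so
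$$
|b|\le1\ \text{ everywhere},\qquad b(x)\ge\cos1>\tfrac12\ \text{ for }|x|\le R. \tag{7}
$$

For densities $g_1$ and $g_0$, write $\chi^2(g_1,g_0)=\int(g_1-g_0)^2/g_0$.

**Lemma 2:** *Assume (E2). There is $\kappa>0$ with the following property. Let $0<h\le1/(2M+2)$, and let $u$ be any real function with $\|u\|=1$ and $\mathcal Fu=0$ outside $A$. Then*
$$
f_1=f_0+\kappa h^\alpha bu\in\mathcal S^*_\alpha(Q)
\qquad\text{and}\qquad
\chi^2(f_1*\mu,\,f_0*\mu)\le h^{2\alpha+2\beta}.
$$

*Proof:* The constants below do not depend on $u$, $h$, or $\kappa$. Put $\psi=bu$. Its transform $\mathcal F\psi=(4\pi^2)^{-1}\mathcal Fb*\mathcal Fu$ is smooth and is supported in
$$
A'=\{1/(2h)\le|\gamma|\le3/h\}\subset\{|\gamma|>M\}.
$$
Consequently, $\int\psi=0$ and $\|\psi\|_\alpha\le(3/h)^\alpha\|\psi\|\le(3/h)^\alpha$.

The set $A$ has area $3\pi h^{-2}$, so Fourier inversion and the Cauchy–Schwarz inequality give $|u|\le1/h$. Also, $|b|\le Cf_0$ because $b$ is a Schwartz function. Since $\alpha>1$,
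$$
h^\alpha|\psi|\le Ch^{\alpha-1}f_0\le Cf_0 .
$$
For small $\kappa$, therefore, $f_1$ is a density and $\|f_1\|_\alpha\le Q/2+3^\alpha\kappa\le Q$.

By (E2), $\phi$ and its derivatives up to order two are bounded by $Ch^\beta$ on $A'$. The Plancherel identity and the product rule give
$$
\begin{aligned}
2\pi\|w\cdot(\psi*\mu)\|
&=\big\|(1-\partial_1^2-\partial_2^2)(\phi\,\mathcal F\psi)\big\|
\le Ch^\beta\sum_{|\nu|\le2}\|\partial^\nu\mathcal F\psi\|\\
&=2\pi Ch^\beta\sum_{|\nu|\le2}\|x^\nu b\,u\|\le C'h^\beta .
\end{aligned}
$$
The last step uses only that each $x^\nu b$ is bounded and $\|u\|=1$. By (6),
$$
\chi^2(f_1*\mu,f_0*\mu)\le C\kappa^2h^{2\alpha}\|w\cdot(\psi*\mu)\|^2\le C'\kappa^2h^{2\alpha+2\beta}.
$$
Decreasing $\kappa$ if necessary completes the proof. □

*Proof of Theorem 2:* Let $N$ be large enough that $h\le1/(2M+2)$. Define $v$ by $\mathcal Fv=\mathbf 1_A\,\mathcal F\sigma$. Then $v$ is real, and it is radial in the radial setting. By (3) and Lemma 1(b),
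$$
v(x_0)=\frac1{4\pi^2}\int_A|\mathcal F\sigma|^2d\gamma=\|v\|^2\ge c\Lambda .
$$
Apply Lemma 2 to $u=v/\|v\|$, for which $u(x_0)=\|v\|$. Since $f_0$ and $b$ are radial, both $f_0$ and $f_1$ belong to $\mathcal C$. By (7),
$$
f_1(x_0)-f_0(x_0)=\kappa h^\alpha b(x_0)\|v\|\ge ch^\alpha\sqrt\Lambda. \tag{8}
$$

Let $\mathbb E_j$ denote expectation under $f_j$, and let $Z$ be the likelihood ratio of the sample under $f_1$ against $f_0$. Since $h^{2\alpha+2\beta}=1/N$, Lemma 2 and independence give $\mathbb E_0Z^2\le(1+1/N)^N\le e$. For any estimator $T$, the triangle and Cauchy–Schwarz inequalities now yield
$$
\begin{aligned}
f_1(x_0)-f_0(x_0)&\le\mathbb E_1|T-f_1(x_0)|+\mathbb E_0\big[Z\,|T-f_0(x_0)|\big]\\
&\le(1+\sqrt e)\max_{j=0,1}\big(\mathbb E_j[T-f_j(x_0)]^2\big)^{1/2}.
\end{aligned}
$$
Together with (8), this shows that the maximum risk is at least $ch^{2\alpha}\Lambda$. □
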